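\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\nonumber\\}

\begin{document}

\title{Status updates through erasure channels\\ when updates may not be dropped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status update systems usually keep a monitor fresh by throwing updates away. We ask how fresh it can be when this is not allowed. Updates of $K$ symbols arrive as a Poisson process and load an erasure channel, of fixed erasure rate, to a fraction $1-\eps\geq1/2$ of its capacity. The monitor must decode them without error at the rate at which they arrive. With instantaneous feedback, an average age of $O(K)$ is possible for every $\eps$. Without feedback, we prove that every causal code has average age at least of order $K+(K/\eps)^{2/3}$, unless $\eps$ is exponentially small in $K$. A two-layer code attains this order whenever the channel symbols are strings of at least $(\eps\sqrt K)^{-2/3}$ bits. It does so by splitting each symbol between one fresh update and all the older ones. Codes that are linear over the channel alphabet are worse by an unbounded factor: we find their optimal age within a factor of two when $K\to\infty$ and $\eps\sqrt K\to0$ subexponentially. Finally, over a fixed alphabet no code attains the order $(K/\eps)^{2/3}$ in the range $K^{-5/2}\leq\eps\ll K^{-1/2}$.
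\end{abstract}

\section{Introduction}
\label{sec:intro}

The freshness of a monitor is commonly measured by the Age of Information \cite{KYG}. If the newest update that the monitor has decoded by time $t$ was generated at time $u(t)$, the instantaneous age is $\Delta(t)=t-u(t)$, and the average age is
\begin{equation}
\Delta=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E(\Delta(t))\,\mathrm dt.
\end{equation}
Najm, Yates and Soljanin \cite{NYS} computed this quantity for Poisson updates of $K$ symbols that cross an erasure channel under the hybrid ARQ (HARQ) protocols of Heindlmaier and Soljanin \cite{HS}. The protocols of \cite{HS} were designed to deliver all of the data. The M/G/1/1 queues of \cite{NYS} give up that goal, either by blocking new updates or by preempting old ones. In return, they have an age of order $K$ at any constant load. Near full load, however, the blocking queue loses about half of the updates.

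In this paper, we ask whether this sacrifice is needed. The question arises whenever the same stream feeds both a live display and a complete log. We let the updates load the channel to a fraction $1-\eps$ of its capacity, and we require the monitor to keep up with them. If the transmitter sees the erasures at once, an age of order $K$ remains possible (Lemma~\ref{lem:feedback}). Feedback is often unavailable, though, for instance in the multicast systems that motivated \cite{HS}. We show that the answer is then governed by
\begin{equation}
\label{eq:x}
x=\frac{1}{\eps\sqrt K}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) is that the smallest average age over all causal codes with zero-error decoding is
\begin{equation}
\label{eq:main}
\Delta^*=\Theta\big(K+(K/\eps)^{2/3}\big)=\Theta\big(K(1+x^{2/3})\big).
\end{equation}
Here the erasure rate is fixed, $\eps\leq1/2$ is not exponentially small in $K$, and the channel symbols are strings of at least $x^{2/3}$ bits. The lower bound holds for every alphabet.

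The exponent has a simple explanation. A transmitter without feedback cannot stop when an update becomes decodable. Hence early decoding wastes capacity, and only about $\eps n$ symbols may be wasted in $n$ slots. If an update is spread thinly over $n$ slots, the amount of it that is received fluctuates by about $K/\sqrt n$ symbols. The two quantities balance at $n=(K/\eps)^{2/3}$. The difficulty is to show that nothing is gained by mixing updates, by nonlinear coding, or by letting chance decide which update is decoded first.

The work that followed \cite{NYS} has optimized the preemption rule \cite{WFY,FY,Akar,Li} and the code \cite{YNSZ,NTN}. In particular, \cite{YNSZ} shows that, for updates generated on demand, a fixed-length code without feedback asymptotically matches the age of rateless HARQ. It does so at a relative cost in rate of order $\sqrt{\ln K/K}$. None of these works requires a throughput close to capacity. Age and throughput are compared in \cite{Costa} for a particular code with acknowledgments. The trade-off between throughput and in-order delivery without feedback is found in \cite{JKW} within the class of full-rank codes. The closest converse that we know of is in \cite{MCW}, where repairing one symbol of a code with gap $\eps$ to capacity is shown to need order $\log(1/\eps)$ other symbols. We are not aware of an earlier bound on the age that grows as $\eps\to0$ and covers all codes.

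Section~\ref{sec:prelim} gives the model and relates the age to wasted capacity. Section~\ref{sec:converse} proves the lower bound in \eqref{eq:main}, and Section~\ref{sec:layers} attains it. Section~\ref{sec:linear} shows that codes that are linear over the channel alphabet have optimal age of order $Kx/\sqrt{\ln x}$ when $x\to\infty$ and $\ln x=o(K)$. Section~\ref{sec:fixed} shows that over a fixed alphabet, for $2\leq x\leq K^2$, every code has age at least of order $Kx^{4/5}$, up to a logarithmic factor. Section~\ref{sec:compare} compares these results.

\section{Preliminaries}
\label{sec:prelim}

Slot $t$ is the interval $(t-1,t]$. In this slot the transmitter sends a symbol $X_t$ from an alphabet of size $q\geq2$. The output $Y_t$ equals $X_t$ if $\xi_t=1$ and is an erasure if $\xi_t=0$. The $\xi_t$ are i.i.d.\ with $\PP(\xi_t=1)=p=1-\delta$, where $0<\delta<1$ is fixed. Each update consists of $K$ independent uniform symbols. Updates are generated by a Poisson process of rate
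\begin{equation}
\lambda=(1-\eps)p/K,\qquad 0<\eps\leq1/2.
\end{equation}
As in \cite{NYS}, timestamps are free. The generation times and any shared randomness form a variable $\omega$ that is known at both ends. The variable $\omega$, the contents of the updates and the erasures are independent. Our constructions do not use future generation times.

We use the following terms. $(i)$ A \emph{scheme} chooses $X_t$ as an arbitrary function of $\omega$ and of the updates generated by time $t-1$. Thus it has unlimited memory and no feedback. $(ii)$ An update is \emph{decoded} at time $t$ if its conditional law given $(\omega,Y_1,\dots,Y_t)$ is a point mass. This is zero-error decoding, as in \cite{NTN}. We set $u(t)=0$ until the first decoding. $(iii)$ A scheme is \emph{lossless} if the expected number of updates decoded by time $\tau$ is $\lambda\tau-o(\tau)$. The schemes that we construct also decode every single update almost surely. $(iv)$ $\Delta^*$ is the infimum of $\Delta$ over all lossless schemes.

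Entropies are in base $q$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$, except in Section~\ref{sec:fixed}. The age is at least the time since the last arrival, so we always have
\begin{equation}
\label{eq:trivial}
\Delta\geq1/\lambda\geq K.
\end{equation}
We first record the benchmark with feedback.

\begin{lemma}
\label{lem:feedback}
If the transmitter learns $\xi_t$ at time $t$, lossless operation is possible with $\Delta\leq4K/p+2$.
\end{lemma}
\begin{proof}
Repeat every symbol until it is received. Run the blocking queue of \cite{NYS} with priority, store the blocked updates, and serve them in the idle slots. The system is work conserving with load $1-\eps$, so it is lossless.

The service time $S$ of a priority update is negative binomial with mean $K/p$. Its delivery leaves an age of at most $S+1$. The next priority delivery comes after an independent time $G=Z+S'$, where $S'$ is a copy of $S$ and $Z$ is a rate $\lambda$ exponential variable rounded up. Since $\mathrm{Var}(G)\leq\E(G)^2$,
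\[
\Delta\leq\E(S)+1+\frac{\E(G^2)}{2\E(G)}\leq\frac{2K}p+2+\frac1\lambda.\qedhere
\]
\end{proof}

All our lower bounds look at a \emph{window} of $D$ slots $a+1,\dots,a+D$, conditioned on $(\omega,Y_1,\dots,Y_a)$. Renumber its slots $1,\dots,D$. Let $W_1,\dots,W_m$ be the updates generated in $(a,a+D]$. Under the conditioning they are still independent and uniform. The set $R$ of unerased slots is independent of these updates and of the inputs $X=(X_1,\dots,X_D)$.

Let $J\subseteq\{1,\dots,m\}$ be the set of updates that are determined by the observation $(R,X_R)$. Define
\begin{equation}
N=\log_q\big(q^{|R|}P(X_R)\big),\qquad w=\E(N),
\end{equation}
where $P(X_R)$ is the probability of the received values given $R$. We call $w=\E|R|-H(X_R\mid R)\geq0$ the \emph{waste} of the window. Note that $\E(q^{-N})\leq1$.

The quantities $m$, $w$ and $\PP(J\neq\emptyset)$ depend on the conditioning. To \emph{average} such a quantity means to take its expectation, then its mean over $0\leq a<\tau$, and then the upper limit as $\tau\to\infty$. Before conditioning, $m$ is Poisson with mean $\lambda D$. Let $P_D$ be the average of $\PP(J\neq\emptyset)$.

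\begin{lemma}
\label{lem:window}
For a lossless scheme, the average of $w$ is at most $p\eps D$. Moreover,
\begin{equation}
\label{eq:agewindow}
\Delta\geq D(1-P_D)\quad\text{and}\quad\Delta\geq\sum_{D\geq1}(1-P_D).
\end{equation}
\end{lemma}
\begin{proof}
Let $h_t=H(Y_t\mid\omega,Y^{t-1},\xi_t)\leq p$. Future erasures are independent of the past. By the chain rule, the expected waste of a window is therefore the sum of $p-h_t$ over its slots, and
\[
\sum_{t\leq\tau}h_t=H(Y^\tau\mid\omega,\xi^\tau).
\]
An output sequence that determines $k$ updates has probability at most $q^{-Kk}$ given $(\omega,\xi^\tau)$. Hence this entropy is at least $K\lambda\tau-o(\tau)$, and $\sum_{t\leq\tau}(p-h_t)\leq p\eps\tau+o(\tau)$. Each slot lies in at most $D$ windows, which proves the first claim.

If $J=\emptyset$, then $\Delta(t)\geq D$ for $a+D\leq t<a+D+1$. Both $D\,\PP(\Delta(t)\geq D)$ and $\sum_D\PP(\Delta(t)\geq D)$ are at most $\E(\Delta(t))$. Taking time averages and using Fatou's lemma gives \eqref{eq:agewindow}.
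\end{proof}

\section{Arbitrary codes without feedback}
\label{sec:converse}

\subsection{The waste caused by decoding}

Fix a window, and suppose that its slots are received with probability $\theta$ instead of $p$. Write $\E_\theta$, $\PP_\theta$ and $w(\theta)$ for the resulting quantities. The next lemma says that each decoded update adds order $K$ to the slope of the waste. Throughout, let
\[
\kappa=(1-\sqrt p)/3.
\]

\begin{lemma}
\label{lem:slope}
For every window with $m\geq1$ and every $0<\theta\leq p$,
\begin{equation}
\label{eq:slope}
w'(\theta)\geq(\kappa K-\ln m)\,\E_\theta|J|-1.
\end{equation}
\end{lemma}
\begin{proof}
For $t\notin R$, let $\mu_t$ be the conditional law of $X_t$ given $(R,X_R)$. Adding $t$ to $R$ raises $N$ by $1-H(\mu_t)$ in conditional mean. Differentiating the polynomial $w(\theta)$ thus gives the identity behind the area theorem \cite{AKB},
\begin{equation}
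\label{eq:area}
(1-\theta)w'(\theta)=\E_\theta\sum_{t\notin R}\big(1-H(\mu_t)\big)\geq0.
\end{equation}
We bound this sum by using the decoded updates to predict the erased symbols.

We start with the score given to a prediction. Let $\alpha=\kappa/\ln q$, and for $0\leq r\leq q$ define
\[
h(r)=\ln\frac{1-\theta}{1-\theta r^\alpha},\qquad g(r)=q^{h(r)}.
\]
Since $e^\kappa\leq1/(1-\kappa)\leq1/\sqrt p$, we have $\theta r^\alpha\leq\sqrt p$. Hence $\theta r^\alpha/(1-\theta r^\alpha)\leq1/(3\kappa)-1$. For $r>0$ we have $g'(r)>0$ and
\begin{align*}
\frac{rg''(r)}{g'(r)}&=\alpha-1+(\kappa+\alpha)\frac{\theta r^\alpha}{1-\theta r^\alpha}\\
&\leq-1+\frac13+\frac1{3\ln q}<0.
\end{align*}
So $g$ is concave, and $g(1)=1$. For any distribution $v$ on the alphabet, Jensen's inequality gives $\sum_yg(qv(y))/q\leq1$. The divergence of a distribution $\mu$ from this subprobability vector is nonnegative. That is,
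\begin{equation}
\label{eq:gibbs}
\sum_y\mu(y)\,h(qv(y))\leq1-H(\mu).
\end{equation}

For each fixed $I\subseteq\{1,\dots,m\}$ and each slot $t$, let $v_t^I$ be the conditional law of $X_t$ given $W_I$ and the outputs of slots $1,\dots,t-1$. Put $r_t^I=qv_t^I(X_t)$ and
\[
M_I=\prod_{t\in R}(r_t^I)^\alpha\prod_{t\notin R}e^{-h(r_t^I)}.
\]
Given the updates and $X$, the number $r_t^I$ depends only on $\xi_1,\dots,\xi_{t-1}$. Also $\theta r^\alpha+(1-\theta)e^{-h(r)}=1$ for all $r$. Therefore $\E_\theta(M_I)=1$. To pass to the random set $J$, we use Jensen's inequality:
\begin{align}
\label{eq:select}
\E_\theta\ln\big(m^{-|J|}M_J\big)&\leq\ln\sum_Im^{-|I|}\E_\theta(M_I)\nn
&=m\ln(1+1/m)\leq1.
\end{align}

On the event $I\subseteq J$, the observation determines $W_I$. Bayes' rule then gives
\begin{equation}
\label{eq:bayes}
\prod_{t\in R}r_t^I=q^{|R|}P(X_R\mid W_I)=q^{N+K|I|}.
\end{equation}
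Consequently,
\[
\sum_{t\notin R}h(r_t^J)=\kappa(N+K|J|)-\ln M_J.
\]
The distributions $v_t^J$ are also determined by the observation. So we may condition on it and apply \eqref{eq:gibbs} with $\mu=\mu_t$ and $v=v_t^J$. Using \eqref{eq:area} and \eqref{eq:select}, we get
\[
(1-\theta)w'(\theta)\geq\kappa w(\theta)+(\kappa K-\ln m)\E_\theta|J|-1.
\]
Since $w(\theta)\geq0$ and $w'(\theta)\geq0$, the claim follows.
\end{proof}

\subsection{Bounding the average age}

\begin{thm}
\label{thm:converse}
For every alphabet size $q$, every lossless scheme satisfies
\begin{equation}
\label{eq:converse}
\Delta\geq c\min\big\{(K/\eps)^{2/3},\,e^{\kappa K/2}\big\}.
\end{equation}
\end{thm}
\begin{proof}
Let $\eta=p\delta/(3\sqrt D)$ and $\theta\in[p-\eta,p]$. The divergence of the law of $R$ under $\theta$ from its law under $p$ is at most $D\eta^2/(p\delta)\leq1/36$ nats. By Pinsker's inequality,
\[
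\E_\theta|J|\geq\PP_\theta(J\neq\emptyset)\geq\PP(J\neq\emptyset)-1/8.
\]
Suppose that $1\leq m\leq e^{\kappa K/2}$. Integrating \eqref{eq:slope} over $[p-\eta,p]$ and using $w(p-\eta)\geq0$, we obtain
\[
\PP(J\neq\emptyset)\leq\frac18+\frac2{\kappa K}\Big(1+\frac w\eta\Big).
\]
This also holds when $m=0$. By Markov's inequality, $m>e^{\kappa K/2}$ has probability at most $De^{-\kappa K/2}$. Averaging with Lemma~\ref{lem:window} gives
\[
P_D\leq\frac18+\frac2{\kappa K}+\frac{6\eps D^{3/2}}{\kappa\delta K}+De^{-\kappa K/2}.
\]
Take $K\geq16/\kappa$ and
\begin{equation}
\label{eq:D}
D=\left\lfloor\min\left\{\Big(\frac{\kappa\delta K}{48\eps}\Big)^{2/3},\frac{e^{\kappa K/2}}8\right\}\right\rfloor.
\end{equation}
Then $P_D\leq1/2$, and \eqref{eq:agewindow} gives $\Delta\geq D/2$. The cases $D=0$ and $K<16/\kappa$ follow from \eqref{eq:trivial} after decreasing $c$.
\end{proof}

The absence of feedback was used only to make $R$ independent of the inputs of the same window. Hence \eqref{eq:converse} remains true if the transmitter sees all the outputs with a delay of at least $D$ slots, where $D$ is given by \eqref{eq:D}.

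\section{Two-layer coding}
\label{sec:layers}

Like the fixed redundancy protocol of \cite{HS,NYS}, our scheme has a fixed-length inner code and a rateless outer code. There are two differences. The outer code runs across updates and completes the inner codewords that fail, so that their symbols are not lost. Moreover, the two layers may share a channel symbol, as the layers of priority encoding transmission do \cite{PET}.

Let $q=q_0^b$, where $q_0$ is a prime power, and view each symbol as $b$ \emph{subsymbols} in $\mathbb F_{q_0}$. Fix integers $1\leq\ell\leq b$ and $1\leq n\leq L$. Time is divided into cycles. A cycle first waits until the end of the slot in which an update arrives. The first update to arrive is its \emph{lead update}. The cycle then continues for $L$ more slots. Its length is $G=Z+L$, with $Z$ as in Lemma~\ref{lem:feedback}.
\begin{itemize}
\item \emph{Inner layer.} In each of the first $n$ of these $L$ slots, $\ell$ subsymbols carry linear combinations of the $Kb$ subsymbols of the lead update. The inner generator matrices of different cycles are i.i.d.
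\item \emph{Outer layer.} Every other subsymbol of the cycle carries an independent, uniformly random linear combination of the subsymbols of all updates generated in earlier cycles.
\end{itemize}
The lead updates are thus those admitted by a blocking queue with deterministic service, and the outer layer recovers whatever that queue loses.

\subsection{Average age calculation}

Let $F$ be the number of inner subsymbols received in a cycle, and let $\rho$ be the rank of their coefficient vectors. The success probability and the waste of the inner code are
\[
\pi=\PP(\rho=Kb),\qquad\nu=\E(F-\rho)/b.
\]

\begin{lemma}
\label{lem:scheme}
If $\pi>0$ and $L\geq\nu/(p\eps)$, the two-layer scheme is lossless, it decodes every update almost surely, and
\begin{equation}
\label{eq:schemeage}
\Delta\leq n+1+\frac{L+1+1/\lambda}\pi.
\end{equation}
\end{lemma}
\begin{proof}
The age is at most $n+1$ at the end of each successful inner codeword. These instants form a delayed renewal process. A gap $V$ between two of them is the sum of a geometric$(\pi)$ number of independent copies of $G$. Since $\mathrm{Var}(G)\leq\E(G)^2$,
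\[
\frac{\E(V^2)}{2\E(V)}=\frac{\pi\mathrm{Var}(G)+(2-\pi)\E(G)^2}{2\pi\E(G)}\leq\frac{\E(G)}\pi.
\]
The renewal-reward theorem now gives \eqref{eq:schemeage}.

Let $B_i$ be the number of subsymbols generated in the first $i$ cycles, minus the rank of everything received in those cycles. Let $Q_i$ be the number of outer subsymbols received in cycle $i$. Let $A_i$ be the number of subsymbols generated in that cycle, minus its inner rank. The pairs $(A_i,Q_i)$ are i.i.d., and
\[
B_i=B_{i-1}-\varrho_i+A_i,
\]
where $\varrho_i$ is the rank of a uniform $Q_i\times B_{i-1}$ matrix. So $(B_i)$ is a Markov chain. By Wald's identity,
\begin{align*}
\E(Q_i-A_i)&=\big(pb\E(G)-\E(F)\big)-\big(Kb\lambda\E(G)-\E(\rho)\big)\\
&=b\big(p\eps\E(G)-\nu\big)>0.
\end{align*}
As $B_{i-1}\to\infty$, the conditional mean of $\varrho_i$ tends to $\E(Q_i)$. The drift is therefore bounded above everywhere, and it is below a negative constant outside a finite set. By Foster's criterion, the chain almost surely enters a positive recurrent class.

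From every state, the event $\varrho_i=B_{i-1}$ has positive probability, because $Q_i$ is unbounded. By the ergodic theorem, it occurs with positive limiting frequency. Each time it occurs, all updates of earlier cycles are decoded. Hence, almost surely, the updates of the first $i-o(i)$ cycles are decoded by the end of cycle $i$. The number decoded by time $\tau$ is then $\lambda\tau-o(\tau)$ almost surely. The same holds in mean, by Fatou's lemma.
\end{proof}

We will need two facts about the rank $\rho$ of a uniform $f\times k$ matrix over $\mathbb F_{q_0}$:
\begin{align}
\PP(\rho<k)&\leq2^{k-f}\quad\text{for }f\geq k,\label{eq:rank1}\\
\E(f-\rho)&\leq(f-k)^++2^{1-|f-k|}.\label{eq:rank2}
\end{align}
The first is a union bound over nonzero vectors. For the second, the left kernel has expected size at most $1+q_0^{f-k}$, and we apply Jensen's inequality to its logarithm.

\subsection{Finding the optimal order}

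\begin{thm}
\label{thm:ach}
If $q=2^b$, then
\begin{equation}
\label{eq:ach}
\Delta^*\leq CK\big(1+x^{2/3}+x/\sqrt b\big).
\end{equation}
Moreover, $\Delta^*\leq CKp^{-K}$ for every prime power $q$.
\end{thm}
\begin{proof}
Take $q_0=2$, a uniformly random inner code, and
\[
\ell=\Big\lceil\frac b{1+x^{2/3}}\Big\rceil,\quad k=\Big\lceil\frac{Kb+1}\ell\Big\rceil,\quad n=\Big\lceil\frac kp\Big\rceil.
\]
Then $n\leq CKb/\ell\leq CK(1+x^{2/3})$. The variable $F/\ell$ is binomial$(n,p)$, so it is at least $\lfloor np\rfloor\geq k$ with probability at least $1/2$ \cite{KB}. Together with \eqref{eq:rank1}, this gives $\pi\geq1/4$.

Next, $\E(F)\leq Kb+2\ell$ and $\mathrm{Var}(F)\leq\ell^2n$. By \eqref{eq:rank2},
\[
\nu\leq\frac\ell b(\sqrt n+4)\leq C\sqrt{\frac{K\ell}b}\leq C\sqrt K\big(x^{-1/3}+b^{-1/2}\big).
\]
Choose $L=\max\{n,\lceil\nu/(p\eps)\rceil\}$. Since $\sqrt K/\eps=Kx$ and $1/\lambda\leq2K/p$, Lemma~\ref{lem:scheme} gives \eqref{eq:ach}.

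For the last claim, send the lead update uncoded, with $\ell=b$ and $n=L=K$. Then $\nu=0$ and $\pi=p^K$.
\end{proof}

We can now state the main result.

\begin{thm}
\label{thm:main}
If $e^{-\kappa K/2}\leq\eps\leq1/2$ and $q=2^b$ with $b\geq x^{2/3}$, then
\begin{equation}
c\big(K+(K/\eps)^{2/3}\big)\leq\Delta^*\leq C\big(K+(K/\eps)^{2/3}\big).
\end{equation}
The lower bound holds for every $q$. If instead $\eps\leq e^{-\kappa K}$ and $q$ is a prime power, then $ce^{\kappa K/2}\leq\Delta^*\leq CKp^{-K}$.
\end{thm}
\begin{proof}
In the first range, $(K/\eps)^{2/3}\leq Ce^{\kappa K/2}$ and $x/\sqrt b\leq x^{2/3}$. In the second, $(K/\eps)^{2/3}\geq e^{\kappa K/2}$. Both claims follow from \eqref{eq:trivial} and Theorems~\ref{thm:converse} and~\ref{thm:ach}.
\end{proof}

\section{Linear codes}
\label{sec:linear}

Let $q$ be a prime power. Call a scheme \emph{linear} if each $X_t$ is an $\mathbb F_q$-linear combination of update symbols, with coefficients determined by $\omega$. This class contains Reed--Solomon codes, fountain codes and sliding-window network codes. The code behind \eqref{eq:ach} is in general linear only over $\mathbb F_2$. Let $\Delta^*_{\mathrm{lin}}$ be the infimum of $\Delta$ over lossless linear schemes.

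In a window of a linear scheme, we work with coefficient vectors modulo the span of those received earlier. Let $\mathcal S(R)$ be the span of the vectors of the slots in $R$, and let $U_I$ be the span of the coordinates of the updates in $I$. Then $\dim U_I=K|I|$ and $N=|R|-\dim\mathcal S(R)\geq0$. Also, $I\subseteq J$ if and only if $U_I\subseteq\mathcal S(R)$.

The next lemma compares any such window with an MDS code. Its proof uses a partition of the erasure patterns of the kind that defines external activity in a matroid \cite{Crapo}. We write $F_n$ for a binomial$(n,p)$ variable.

\begin{lemma}
\label{lem:linear}
Let $\beta,\gamma>0$. Suppose that for all $j\geq1$ and $n\geq0$, at least one of the following holds:
\begin{gather}
\PP(F_n\geq jK)\leq\gamma^j,\label{eq:rare}\\
\E(F_n-jK\mid F_n\geq jK)\geq\beta.\label{eq:excess}
\end{gather}
Then every window of a linear scheme satisfies
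\[
\PP(J\neq\emptyset)\leq w/\beta+(1+\gamma)^m-1.
\]
\end{lemma}
\begin{proof}
Fix a set $I$ of size $j\geq1$. Let $T$ be the set of slots $t$ whose vector lies in $U_I+\mathcal S(R\cap[1,t-1])$. Put $R_0=R\setminus T$ and $R_1=R\cap T$. Changing the erasures inside $T$ changes none of these spaces, so it changes neither $T$ nor $R_0$. Hence, given $(T,R_0)$, the slots of $T$ belong to $R_1$ independently with probability $p$.

Condition on $(T,R_0)$, and let $\mathcal A$ be the event $U_I\subseteq\mathcal S(R)$. On $\mathcal A$, the space $\mathcal S(R)$ equals $U_I+\mathcal S(R_0)$, which has dimension $jK+|R_0|$. So on $\mathcal A$ the set $J$ is constant and $N=|R_1|-jK$. In particular, the event $\{J=I\}$ is either $\mathcal A$ or empty.

The event $\mathcal A$ is increasing in $R_1$. Thus $\PP(\mathcal A\mid|R_1|=i)$ is nondecreasing in $i$, and it vanishes for $i<jK$. It follows that $|R_1|$ given $\mathcal A$ stochastically dominates $F_n$ given $F_n\geq jK$, where $n=|T|$. Therefore either $\PP(\mathcal A)\leq\gamma^j$ or $\E(N\mid\mathcal A)\geq\beta$. Removing the conditioning gives
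\[
\PP(J=I)\leq\E\big(N\mathbf 1\{J=I\}\big)/\beta+\gamma^j.
\]
We conclude by summing over the nonempty sets $I$.
\end{proof}

\begin{thm}
\label{thm:linear}
Let $K\to\infty$ and $x\to\infty$ with $\ln x=o(K)$, and put
\[
\Lambda=\frac1{p\eps}\sqrt{\frac{K\delta}{2\ln x}}.
\]
Then, uniformly over prime powers $q$,
\begin{equation}
\big(\tfrac12-o(1)\big)\Lambda\leq\Delta^*_{\mathrm{lin}}\leq(1+o(1))\Lambda.
\end{equation}
\end{thm}
\begin{proof}
Fix $0<\eta<1$ and let $\sigma=\sqrt{K\delta}$. We will use
\begin{equation}
\label{eq:ratio}
\frac{\PP(F_n=i+1)}{\PP(F_n=i)}=\frac{p(n-i)}{\delta(i+1)}.
\end{equation}

\emph{Lower bound.} Let $z=(1+\eta)\sqrt{2\ln x}$, so that $z\to\infty$ and $z/\sigma\to0$. Suppose first that $np\leq j(K-z\sigma)$. The Chernoff bound with parameter $s=z/\sigma$ gives
\begin{align*}
\tfrac1j\ln\PP(F_n\geq jK)&\leq-sK+(K-z\sigma)\big(s+\tfrac{\delta s^2}2+Cs^3\big)\\
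&=-(1-o(1))z^2/2.
\end{align*}
So \eqref{eq:rare} holds with $\gamma=x^{-(1+\eta)^2+o(1)}$, uniformly in $j$ and $n$.

Suppose now that $np>j(K-z\sigma)$. For $0\leq i-jK\leq\sigma$, the ratio \eqref{eq:ratio} is at least
\[
\frac{j\sigma^2-jz\sigma-\sigma}{j\sigma^2+\sigma+1}\geq1-\frac{z+3}\sigma.
\]
The excess in \eqref{eq:excess} therefore dominates a geometric variable with this ratio, conditioned to be at most $\sigma$. The mean of the latter is $(1-o(1))\sigma/z$, because $z\to\infty$ and $z/\sigma\to0$. So \eqref{eq:excess} holds with $\beta=(1-o(1))\sigma/z$.

Averaging Lemma~\ref{lem:linear} yields
\[
P_D\leq D/D_0+e^{\lambda D\gamma}-1,\qquad D_0=\beta/(p\eps).
\]
For $D\leq D_0$ we have $\lambda D\leq x$, and hence $\lambda D\gamma\to0$. Summing over these $D$ in \eqref{eq:agewindow} gives $\Delta\geq(\frac12-o(1))D_0$, where $D_0=(1-o(1))\Lambda/(1+\eta)$.

\emph{Upper bound.} Let $z=(1-\eta)\sqrt{2\ln x}$. Use the two-layer scheme with $q_0=q$, $b=\ell=1$, a uniformly random inner code, and $n=\lfloor(K-z\sigma)/p\rfloor$. This scheme is linear, and $F$ has the law of $F_n$.

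The ratio \eqref{eq:ratio} decreases in $i$ and equals $1-(1+o(1))z/\sigma$ for $i=K+O(1)$. This has three consequences:
\begin{gather*}
\E(F-K\mid F\geq K)\leq(1+o(1))\sigma/z,\\
\PP(F=K)=o(\PP(F\geq K)),\\
\PP(F=i)\leq(3/2)^{|i-K|}\,\PP(F=K)\quad\text{for all }i.
\end{gather*}
The last two give $\E(2^{-|F-K|})=o(\PP(F\geq K))$. By \eqref{eq:rank1} and \eqref{eq:rank2},
\[
\pi=(1-o(1))\PP(F\geq K),\qquad\nu\leq(1+o(1))\pi\sigma/z.
\]
The level $K$ lies $(1+o(1))z$ standard deviations above $\E(F)$, where $z\to\infty$ and $z=o(\sqrt n)$. In this regime the moderate deviation principle \cite[Thm.~3.7.1]{DZ} gives $\ln\PP(F\geq K)=-(1+o(1))z^2/2$. Hence $K/\pi=Kx^{(1-\eta)^2+o(1)}=o(\Lambda)$. With $L=\max\{n,\lceil\nu/(p\eps)\rceil\}$, Lemma~\ref{lem:scheme} yields
\[
\Delta\leq\frac\nu{p\eps\pi}+\frac{CK}\pi\leq(1+o(1))\frac\Lambda{1-\eta}.
\]
Letting $\eta\to0$ proves both bounds.
\end{proof}

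It was observed numerically in \cite{NYS} that a very reliable inner code does not minimize the age. Here the effect is extreme. The inner code that attains $\Lambda$ has a rate above capacity, and it fails with probability tending to one.

\section{Arbitrary codes over a fixed alphabet}
\label{sec:fixed}

Theorem~\ref{thm:linear} leaves open the possibility that a nonlinear code attains \eqref{eq:main} with short symbols. We now exclude this over a polynomial range of $\eps$. In this section, $c$ and $C$ may depend on $q$ as well as on $\delta$.

The tool is an anti-concentration bound for $N$ that does not depend on the length of the window. It is an erasure counterpart of the weak-type inequality that Talagrand conjectured for noise on the hypercube \cite{Tal}. The idea of perturbing the noise along a predictable direction comes from the proofs of the Gaussian case by Eldan and Lee \cite{EL} and Lehec \cite{Lehec}; see \cite{Chen} for the hypercube. We do not use the results of those papers.

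\begin{lemma}
\label{lem:anti}
For every window, every update $u$, every $k\geq-4$ and every $\bar m\geq3$,
\begin{multline}
\PP(u\in J,\ k<N\leq k+1)\\
\leq C\,\frac{\sqrt{\ln\bar m}\ \PP(u\in J)+1/\bar m}{\sqrt K}+Cq^{-K/2}.
\end{multline}
\end{lemma}
\begin{proof}
Let $\mu_t$, $v_t=v_t^{\{u\}}$ and $r_t=r_t^{\{u\}}$ be as in the proof of Lemma~\ref{lem:slope}. Put
\[
\sigma_t^2=\sum_y\Big(v_t(y)-\frac1q\Big)^2\leq1,\qquad V=\frac{K\ln q}{2q}.
\]
Call slot $t$ \emph{active} if $\sum_{i<t}\sigma_i^2<V$, and let $\sum'$ denote a sum over active slots. Then $\sum'\sigma_t^2\leq V+1$. Define
\[
d_t=v_t(X_t)-1/q,\qquad a_t=d_t+\sigma_t\in[0,2\sigma_t].
\]
We use the functions
\begin{align*}
\Phi(R)&=\mathbf 1\{u\in J\}\,(1-q^{k-N})^+,\\
\psi(R)&=\mathbf 1\{u\in J,\ N>k\}\,q^{k-N},
\end{align*}
which take values in $[0,1]$. Adding a slot $t\notin R$ to $R$ multiplies $q^N$ by $q\mu_t(X_t)$, and it cannot remove $u$ from $J$. Hence
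\begin{equation}
\label{eq:step}
\Phi(R\cup\{t\})-\Phi(R)\geq\psi(R)\Big(1-\frac1{q\mu_t(X_t)}\Big).
\end{equation}
Let $\Gamma_1=\sum'(\xi_t-p)a_t$. Neither $a_t$ nor the activity of slot $t$ depends on $\xi_t$. Averaging over $\xi_t$ in each term gives
\begin{equation}
\label{eq:parts}
\E(\Phi\Gamma_1)=p\,\E{\sum}'(1-\xi_t)a_t\big(\Phi(R\cup\{t\})-\Phi(R)\big).
\end{equation}
When $\psi>0$, the observation determines $W_u$ and hence all the $v_t$. For $t\notin R$, the conditional mean of $a_t/(q\mu_t(X_t))$ given the observation is then at most
\[
\frac1q\sum_y\Big(v_t(y)-\frac1q+\sigma_t\Big)=\sigma_t.
\]
Substituting \eqref{eq:step} in \eqref{eq:parts}, we get
\begin{align}
\label{eq:stein}
\E(\Phi\Gamma_1)&\geq\E\Big(\psi\,p{\sum}'(1-\xi_t)d_t\Big)\nn
&=\E\Big(\psi\Big(p\delta{\sum}'\sigma_t^2+\delta\Gamma_2-\Gamma_3\Big)\Big),
\end{align}
where $\Gamma_2=\sum'(\xi_td_t-p\sigma_t^2)$ and $\Gamma_3=\sum'(\xi_t-p)d_t$.

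Given the updates and $X$, the sums $\Gamma_1$ and $\Gamma_3$ are martingales. The sum $\Gamma_2$ is a martingale for the filtration generated by $W_u$ and the successive outputs. In each case the increment at $t$ is bounded by the predictable quantity $2\sigma_t$. Azuma's argument gives $\PP(|\Gamma_i|>y)\leq2e^{-y^2/(8(V+1))}$. Splitting at $y=\sqrt{8(V+1)\ln\bar m}$, we find
\[
\E\big(|\Gamma_i|\mathbf 1\{u\in J\}\big)\leq C\sqrt K\big(\sqrt{\ln\bar m}\ \PP(u\in J)+1/\bar m\big).
\]
By \eqref{eq:stein}, a bound of the same form holds for $\E(\psi\sum'\sigma_t^2)$. On the event in the statement, $\psi\geq1/q$. This proves the required bound for the part of the event on which $\sum'\sigma_t^2\geq V$.

On the remaining part, all slots are active. The product $\prod_{t\in R}r_t/(1+q\sigma_t^2)$ is a martingale of mean one, for the same filtration as $\Gamma_2$. By \eqref{eq:bayes}, on this part it is at least $q^{K-4}e^{-qV}=q^{K/2-4}$. Markov's inequality completes the proof.
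\end{proof}

\begin{thm}
\label{thm:fixed}
Fix $q$. If $2\leq x\leq K^2$, every lossless scheme satisfies
\begin{equation}
\Delta\geq cK\,\frac{x^{4/5}}{(\ln x)^{2/5}}.
\end{equation}
\end{thm}
\begin{proof}
Let $y=c_0(x^2/\ln x)^{2/5}$, where $0<c_0\leq1$ will be chosen later. By \eqref{eq:trivial}, we may assume that $y\geq1$ and that $K$ is large in terms of $c_0$, $q$ and $\delta$. Put $D=\lceil Ky\rceil$ and $\bar m=16D/K$. Since $2\leq x\leq K^2$, we have $\eps D\geq1$ and $\ln\bar m\leq\min\{C\ln x,\kappa K/2\}$. The event $m>\bar m$ has probability at most $1/16$. Consider a window with $1\leq m\leq\bar m$.

We first bound $\E|J|$. Let $\eta=p\delta/(3\sqrt{D\ln\bar m})$ and $\theta\in[p-\eta,p]$. Under $\PP_p$, the logarithm of $\PP_\theta(R)/\PP_p(R)$ is a sum of $D$ independent terms. Each is bounded by $C\eta$ in absolute value and has mean at least $-C\eta^2$. By Hoeffding's inequality, the sum is at least $-C$ outside an event of probability $1/\bar m$. As $|J|\leq\bar m$, this gives $\E_\theta|J|\geq c(\E|J|-1)$. Integrating \eqref{eq:slope} over $[p-\eta,p]$ yields
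\begin{equation}
\label{eq:EJ}
\E|J|\leq C\big(1+w\sqrt{D\ln\bar m}/K\big).
\end{equation}

Next, let $s=\lceil16\eps D\rceil$. From $\E(q^{-N})\leq1$ we get $\PP(N\leq-4)\leq1/16$ and $\E(N^+)\leq w+1$. So $\PP(N>s)\leq(w+1)/s$, whose average is at most $1/8$. For $-4<N\leq s$, we sum Lemma~\ref{lem:anti} over $u$ and over $k=-4,\dots,s-1$, and we use \eqref{eq:EJ}. After averaging,
\[
P_D\leq\frac14+C\eps D\left(\sqrt{\frac{\ln x}K}+\frac{\eps D^{3/2}\ln x}{K^{3/2}}+\bar mq^{-K/2}\right).
\]
Now $\eps D\leq2\sqrt Ky/x$. The first two terms in the parentheses thus contribute at most
\[
C\frac{y\sqrt{\ln x}}x+C\frac{y^{5/2}\ln x}{x^2}\leq Cc_0.
\]
The contribution of the third tends to zero as $K\to\infty$. For small $c_0$ and large $K$ we obtain $P_D\leq1/2$, and \eqref{eq:agewindow} gives $\Delta\geq D/2$.
\end{proof}

\section{Comparison of the schemes}
\label{sec:compare}

Table~\ref{tab:compare} collects the orders of the optimal lossless age in the range $K^{-5/2}\leq\eps\ll K^{-1/2}$, where all of our results apply. Its last column evaluates them at $\eps=1/K$, which leaves about one spare symbol per update. For reference, a single block code with small error probability needs a length of order $\eps^{-2}=Kx^2$ at this load \cite{PPV}.

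\begin{table}[!t]
\centering
\caption{Order of the optimal average age of lossless operation}
\label{tab:compare}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lcc}
\hline
System & General $x$ & $\eps=1/K$\\
\hline
Instantaneous feedback & $K$ & $K$\\
All codes, $q=2^b$, $b\geq x^{2/3}$ & $Kx^{2/3}$ & $K^{4/3}$\\
All codes, fixed $q$ (lower bound) & $\frac{Kx^{4/5}}{(\ln x)^{2/5}}$ & $\frac{K^{7/5}}{(\ln K)^{2/5}}$\\
Linear codes over $\mathbb F_q$ & $\frac{Kx}{\sqrt{\ln x}}$ & $\frac{K^{3/2}}{\sqrt{\ln K}}$\\
\hline
\end{tabular}
\end{table}

When $x$ is bounded, Theorem~\ref{thm:ach} gives an age of order $K$ even on the binary channel. When $x$ and $K$ both grow, Theorem~\ref{thm:converse} shows that $\Delta^*/K$ is unbounded for every alphabet. Very close to capacity, feedback lowers the age by a factor that is exponential in $K$.

\section{Conclusion}

We studied the age of Poisson updates on an erasure channel when the monitor must decode them, without error, at the rate at which they arrive. With instantaneous feedback this requirement does not change the order of the age. Without feedback it does, once the gap to capacity is much smaller than $K^{-1/2}$. For gaps that are not exponentially small and symbols that are long enough, the optimal order is $K+(K/\eps)^{2/3}$. It is attained by giving one fresh update a small share of every symbol and using the rest for the older updates.

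Three questions remain open. We have not found the constant in Theorem~\ref{thm:main}, and a factor of two remains in Theorem~\ref{thm:linear}. For nonlinear codes over a fixed prime-power alphabet and $x\leq K^2$, we know only that the exponent of $x$ lies between $4/5$ and $1$.

\end{document}
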